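# Reformulations for Production Planning with Changeover Costs: A Sharp Size Threshold for Bounded Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a linear program must be to give a useful bound for scheduling $P$ products on one machine over $T$ periods. The number $P$ is fixed and changeover costs may vary by period. The constraints may use any auxiliary variables and may depend on the demands, but not on the costs. When total demand equals capacity, dynamic programming gives an exact reformulation with $O(T^P)$ inequalities. For $P=2$ and every $P\ge4$, we construct such demands for which any constant approximation ratio requires $\Omega(T^P)$ inequalities, even with 0-1 changeover costs and no other costs. A polynomial saving in size forces a polynomially large ratio. For $P=3$ we obtain only the lower bound $\Omega(T^2)$. The results need no complexity assumption.

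---

A planner who models machine changeovers as an integer program must choose between size and strength. The natural model is small, but its linear programming bound is poor. A model that follows the cumulative output of all products is exact, but each added product multiplies its size by the length of the horizon. Much of the polyhedral work on lot sizing seeks a useful model between these extremes.

Magnanti and Sastry (1995), building on Magnanti and Vachani (1990), derive valid inequalities for one product and encode a subclass of them in a compact reformulation. It closes the gap on their four product test problems, and they propose studying inequalities that involve several products. Van Hoesel and Kolen (1994) give an exact reformulation of a related single product model. Van Vyve and Wolsey (2006) design lot sizing reformulations with a parameter that trades strength for size.

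We show that, in the worst case, a fully loaded machine with two products, or with four or more, admits no such trade. A reformulation of size $O(T^P)$ has no gap. Every reformulation of size $o(T^P)$ has a gap approaching 100% for some period dependent costs, whatever inequalities and variables it uses.

Lower bounds on the size of reformulations originate with Yannakakis (1991). Braun et al. (2015) and Chan et al. (2016) treat approximate reformulations of NP-hard problems, and Tiwary, Verdugo and Wiese (2019) treat makespan scheduling. Those bounds are superpolynomial. Our problem is polynomially solvable, and the issue is the exponent. Kwan, Sauermann and Zhao (2020) determine such exponents for exact reformulations of certain random and specially constructed polytopes. For lot sizing, Dey and Shah (2021) bound the size of branch and bound trees. We know of no published lower bound for a lot sizing model that matches dynamic programming at every constant approximation ratio.

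The proof draws on several known ideas:

- the hyperplane separation bound, which Rothvoss (2017) uses and attributes to Fiorini;
- signed weights obtained by truncating a product expansion, as in the pseudo-calibration of Barak et al. (2019);
- sunflowers as a lower bound tool (Razborov 1985, Lovett et al. 2022);
- the random dilations that Erdős (1965) used to find sum-free sets.

Section 1 states the result. Section 2 constructs the demands and a class of valid inequalities, and Section 3 shows that no small reformulation approximates that class. Section 4 draws consequences for separation.

## 1. Problem Formulation

We use the model of Magnanti and Sastry. The demand $d_{pt}$ for product $p$ in period $t$ is 0 or 1. The binary variables $w_{pt}$, $y_{pt}$ and $z_{pt}$ indicate production, setup and changeover, with $y_{p0}=0$.

$$\textbf{(CSP)}\qquad \text{Minimize }\ \sum_{p=1}^P\sum_{t=1}^T\big(g_{pt}w_{pt}+f_{pt}y_{pt}+F_{pt}z_{pt}\big)$$

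subject to, for all $p$ and $t$,

$$\sum_{i\le t}w_{pi}\ge\sum_{i\le t}d_{pi},\quad\text{with equality when }t=T,\tag{1}$$

$$w_{pt}\le y_{pt},\qquad z_{pt}\ge y_{pt}-y_{p,t-1},\qquad \sum_q y_{qt}\le1.\tag{2}$$

A **schedule** is a feasible binary solution, and $v(IP)$ is the optimal cost. Write $X_p(t)=\sum_{i\le t}w_{pi}$. The demands are **fully loaded** if a schedule exists and $\sum_{p,t}d_{pt}=T$. Every schedule then makes exactly one product in each period, so $y=w$.

**Reformulation.** Fix the demands. A reformulation consists of

(i) a polyhedron $Q$ in any number of variables;

(ii) a point of $Q$ for each schedule; and

(iii) for each cost vector, an affine objective whose value at the point of each schedule is the cost of that schedule.

The polyhedron and the points do not depend on the costs. The **size** is the number of inequalities describing $Q$. Equations are not counted. Let $v(LP)$ be the infimum of the objective over $Q$.

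The following upper bound is the standard conversion of a dynamic program into a flow problem (Eppen and Martin 1987). Throughout, implied constants may depend on $P$.

**Proposition 1.** *CSP has a reformulation of size $O(T^{P+1})$ with $v(LP)=v(IP)$ for all costs. For fully loaded demands, size $O(T^P)$ suffices.*

**Proof.** Form a layered network with nodes $(t,X_1,\dots,X_P,j)$. Here $X_p$ lies between the demand for $p$ through period $t$ and its total demand, and $j\in\{0,\dots,P\}$ records the setup. Include an arc for each choice of the next period's binary variables that satisfies (2) and leads to a node.

Paths from the initial node to layer $T$ correspond to schedules, and every unit flow is a convex combination of paths. The flow model has one inequality per arc and $O(1)$ arcs per node. For fully loaded demands, only nodes with $\sum_pX_p=t$ are needed. ∎

Let $P^*=P$ if $P\ne3$, and let $P^*=2$ if $P=3$.

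**Theorem.** *For every $P\ge2$ there are positive constants $c$, $C$ and $T_0$ such that, for every $T\ge T_0$, some fully loaded demands have the following property. For every $\rho\ge1$ and every reformulation of size less than*

$$c\,T^{P^*}/\rho^{C},$$

*there are costs $F_{pt}\in\{0,1\}$, $f=g=0$, for which $v(IP)\ge1$ and $v(LP)<1/\rho$.*

Thus, for $P=2$ or $P\ge4$ and each fixed $\rho$, the worst case size needed to guarantee $v(LP)\ge v(IP)/\rho$ for all nonnegative costs on a fully loaded machine is $\Theta(T^P)$. The result is asymptotic, and the constants in the proof are very poor.

## 2. Valid Inequalities

Consider a plan that alternates long runs of two products and changes from product 1 to product 2 three times. Delay these three changeovers by $\tau_1,\tau_2,\tau_3$ periods, allowing negative delays. Total output is preserved only if $\tau_1+\tau_2+\tau_3=0$. The three delays therefore cannot all be odd, and this fact gives a valid inequality in the changeover variables.

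A small reformulation can keep track of parity. However, any three sets of integers with no zero sum give an inequality of the same kind. We first extend this construction to richer systems of equations.

### 2.1 Shift Inequalities

Let $k=(k_1,\dots,k_P)$ be an integer vector with sum zero. It will measure cumulative output relative to a nominal plan.

**Move.** A move $q\to p$, where $q\ne p$, has an integer **shift** $\tau$. It adds $\tau$ to $k_q$ and subtracts $\tau$ from $k_p$. A **free** move allows any shift. A move with **limit** $\lambda\ge1$ requires $\tau\le\lambda k_p^{\rm old}$, or equivalently

$$k_p^{\rm new}\ge-(\lambda-1)k_p^{\rm old}.\tag{3}$$

**Program.** A program is a sequence of $m$ moves, with **tests** of the form $k_p\ge0$ placed between some of them. A **run** is a vector $\tau\in\mathbb Z^m$ of shifts that starts from $k=0$, respects all limits and tests, and ends at $k=0$. It is **$H$-bounded** if all shifts and all intermediate values of $k_p$ lie in $[-H,H]$.

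For a list $A=(A_1,\dots,A_m)$ of sets of integers, define

$$\varphi_A(\tau)=|\{e:\tau_e\notin A_e\}|.$$

**Lemma 1.** *Fix a program with $m$ moves, and suppose $H=\lfloor T/(2m(P+1))\rfloor\ge1$. There are fully loaded demands, and a schedule $s(\tau)$ for each $H$-bounded run, with the following property. For every $A$ there are 0-1 changeover costs $F^A$ such that, when $f=g=0$,*

*(a) the cost of $s(\tau)$ is $\varphi_A(\tau)$; and*

*(b) if any schedule has cost zero, then some run has $\varphi_A(\tau)=0$.*

**Proof.** Put $M=(P+1)H$. Divide the horizon into $m$ consecutive frames of $2M$ periods, adding any leftover periods to the last frame. Let $t_e$ be the $M$th period of frame $e$.

Suppose move $e$ is $q\to p$. Say that frame $e$ *has shift* $\tau_e\in[-H,H]$ if it makes $q$ through period $t_e+\tau_e$ and makes $p$ afterward. Let $N_p(t)$ be cumulative output when all shifts are zero. At frame boundaries put $k_p=X_p-N_p$. A frame with shift $\tau_e$ changes $k$ exactly as the move does.

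Impose three kinds of requirements.

(i) At each frame boundary, $X_p\ge N_p-H$ for every $p$.

(ii) For each test $k_p\ge0$, require $X_p\ge N_p$ at that boundary.

(iii) If move $e$ is $q\to p$ with limit $\lambda$, require $X_p(t_e+j)\ge N_p(t_e)+j/\lambda$ for all integers $|j|\le H$.

If the frame in (iii) starts from $k$ and has shift $\tau_e$, then

$$X_p(t_e+j)=N_p(t_e)+k_p+\max(j-\tau_e,0).$$

The expression $\max(j-\tau_e,0)-j/\lambda$ is minimized at $j=\tau_e$. For such a frame, (iii) is therefore equivalent to $\tau_e\le\lambda k_p$.

We now express the requirements as demands. For product $p$, consider all sequences that rise from 0 to $N_p(T)$ in $T$ steps of 0 or 1 and meet its requirements. One such sequence is $N_p$. Their pointwise minimum $D_p$ is another, since every requirement is a lower bound at a single time. Put $d_{pt}=D_p(t)-D_p(t-1)$. Then (1) is equivalent to the requirements together with $X_p(T)=N_p(T)$, and these demands are fully loaded.

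Let $s(\tau)$ use the shifts $\tau_e$ and no unnecessary changeovers. It is a schedule whenever $\tau$ is an $H$-bounded run.

In frame $e$, with move $q\to p$, give cost zero to

- the changeover to $q$ in the first period of the frame, and
- the changeovers to $p$ in periods $t_e+j+1$, for $j\in A_e\cap[-H,H]$.

Give every other changeover cost one. Part (a) follows.

For (b), take a schedule of cost zero. By (i) and $\sum_pk_p=0$, we have $-H\le k_p\le(P-1)H$ at every boundary. Each frame therefore makes at least $M-PH>0$ units of both products of its move $q\to p$. Product $q$ cannot start later in the frame at zero cost, so it is made in the first period. The machine must then change to $p$ at a permitted time, and it cannot change again within the frame. Thus frame $e$ has a shift in $A_e\cap[-H,H]$. By (ii), (iii) and the final equality in (1), these shifts form a run. ∎

Whenever no run lies in $A_1\times\dots\times A_m$, we obtain the valid **shift inequality**

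$$\sum_{p,t}F^A_{pt}z_{pt}\ge1.\tag{SI}$$

### 2.2 Multiplication Rounds

Limits are only inequalities, but a suitable sequence of them forces equations. Let $P\ge4$ and $d=P-2$. Name the products $1,\dots,d,a,b$. A **round with helper $a$** consists of the following steps.

1. Test $k_a\ge0$.
2. For $p=1,\dots,d$, move $a\to p$ with limit $p+2$. Then move $a\to b$ with limit 2.
3. For $p=1,\dots,d$, move $b\to p$ with limit $(2p+1)/(p+1)$. Then move $b\to a$ with limit 2.
4. Test $k_b\ge0$.

A round with helper $b$ interchanges $a$ and $b$.

**Example.** Let $d=2$ and $(k_1,k_2,k_a,k_b)=(0,1,0,-1)$. If every shift meets its limit, Step 2 gives $(0,-3,2,1)$ and Step 3 gives $(0,2,-2,0)$.

**Lemma 2.** *A round with helper $a$ can be completed if and only if it starts with $k_a=0$. Its shifts are then unique and are integer linear functions of the starting values $k_1,\dots,k_d$. One of the shifts is $-2\sum_{p\le d}k_p$. The round multiplies each $k_p$, $p\le d$, by $p$, and ends with $k_b=0$.*

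**Proof.** Let $k$, $k'$ and $k''$ be the vectors at the start, after Step 2 and after Step 3. All sums are over $p\le d$. By (3),

$$k'_p\ge-(p+1)k_p,\qquad k'_b\ge-k_b,\qquad k''_p\ge-\frac p{p+1}k'_p,\qquad k''_a\ge-k'_a.$$

Each vector has sum zero, so

$$-k''_b=k''_a+\sum k''_p\ \ge\ k'_b+\sum\frac{k'_p}{p+1}\ \ge\ -k_b-\sum k_p=k_a.$$

The two tests force $k_a=k''_b=0$ and equality in every limit. The shifts in Step 2 are then $(p+2)k_p$ and $-2\sum k_p$. Those in Step 3 are $-(2p+1)k_p$ and $2\sum pk_p$. Conversely, when $k_a=0$ these shifts complete the round and give $k''_p=pk_p$. ∎

### 2.3 Programs with Intersecting Supports

Call a subspace $L\subseteq\mathbb Q^m$ **intersecting** if any two nonzero vectors of $L$ are both nonzero in some coordinate.

**Proposition 2.** *For every $P\ge2$ there are a program and an intersecting subspace $L$ of dimension $P^*$ such that every run lies in $L$ and the number of $H$-bounded runs is $\Omega(H^{P^*})$.*

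**Proof.** For $P=2$, use three free moves $1\to2$. The runs are the integer solutions of $\tau_1+\tau_2+\tau_3=0$. Every nonzero solution has at least two nonzero coordinates, so this plane is intersecting. For $P=3$, replace the third move by the free moves $1\to3$ and $3\to2$. Their shifts must be equal, and the same argument applies.

For $P\ge4$, use the following program.

1. Make free moves $p\to b$ with shifts $x_p$, for $p=1,\dots,d$.
2. Perform $2d$ rounds, with helpers $a,b,a,b,\dots$.
3. Make free moves $1\to a$, $2\to a$ and $b\to a$, with shifts $\sigma_1,\sigma_2,\sigma_3$.
4. Perform $2d$ more rounds, with helpers $a,b,a,b,\dots$.
5. Make free moves $b\to p$, for $p=1,\dots,d$.

By Lemma 2, Stage 2 ends with $k_p=p^{2d}x_p$ and $k_a=0$. Stage 4 can be completed exactly when $\sigma_1+\sigma_2+\sigma_3=0$. It starts from the values

$$x'_1=x_1+\sigma_1,\qquad x'_2=2^{2d}x_2+\sigma_2,\qquad x'_p=p^{2d}x_p\quad(3\le p\le d).$$

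The final condition $k=0$ determines the shifts of Stage 5.

Runs therefore correspond one to one to vectors $(x,\sigma_1,\sigma_2)\in\mathbb Z^P$. All shifts and intermediate values are fixed integer linear functions of these parameters, so there are $\Omega(H^P)$ $H$-bounded runs. Let $L$ be the space obtained by allowing rational parameters.

By Lemma 2, the coordinates of a vector in $L$ include

$$-2\sum_pp^{\,j}x_p\quad\text{and}\quad-2\sum_pp^{\,j}x'_p,\qquad j=0,\dots,2d-1.$$

A nonzero combination of the $d$ exponentials $j\mapsto p^j$ has at most $d-1$ real zeros, by Rolle's theorem and induction.

Suppose two nonzero vectors of $L$ have disjoint supports. One of them vanishes on at least $d$ coordinates of the first list, and so has $x=0$. Likewise, one has $x'=0$. A vector with $x=x'=0$ is zero, so one vector has $x=0$ and the other has $x'=0$.

One of the two also vanishes on at least two of $\sigma_1,\sigma_2,\sigma_3$, and hence on all three. That vector is zero, a contradiction. ∎

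## 3. Reformulations

Call $A=(A_1,\dots,A_m)$ **admissible** for $L$ if no vector of $L$ lies in $A_1\times\dots\times A_m$. Then $\varphi_A\ge1$ on $L\cap\mathbb Z^m$. The next result says that certifying even $\varphi_A\ge\varepsilon$, for all admissible $A$, is essentially as costly as listing the points.

**Proposition 3.** *Let $L\subseteq\mathbb Q^m$ be intersecting, with dimension at least two. Let $V\subseteq L\cap\mathbb Z^m$ be finite and let $0<\varepsilon\le1$. Suppose $h_1,\dots,h_r$ are nonnegative functions on $V$ such that, for every admissible $A$, the function $\varphi_A-\varepsilon$ on $V$ is a nonnegative combination of them. Then*

$$r\ge c_m\,\varepsilon^{C_m}|V|,$$

*where the positive constants $c_m$ and $C_m$ depend only on $m$.*

We construct a random admissible $A$ together with signed weights on $V$. In expectation, the weights give $\varphi_A-\varepsilon$ a negative total proportional to $|V|$. Any one bounded nonnegative function can account for only a bounded part of this total.

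### 3.1 Random Costs

Let $\mathcal S$ be the family of sets $S\subseteq\{1,\dots,m\}$ on which some nonzero vector of $L$ vanishes. Write $L=\{\tau:\sum_e\tau_ev_e=0\}$ for integer vectors $v_e$. The family has three properties.

**P1.** It is closed under taking subsets. It contains all singletons, since $\dim L\ge2$.

**P2.** For $S\in\mathcal S$, the vectors $v_e$, $e\in S$, are linearly independent. A dependence would give a nonzero vector of $L$ supported in $S$, and another nonzero vector of $L$ vanishes on $S$.

**P3.** Every $S\in\mathcal S$ has at most $m-2$ elements, because P1 and P2 exclude vectors of $L$ with a single nonzero coordinate. In particular, $m\ge3$.

Let $\mathbb T=\mathbb R/\mathbb Z$. We use the standard fact that linearly independent integer combinations of independent uniform elements of a torus are independent and uniform. The Appendix proves the following lemma.

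**Lemma 3.** *Let $m\ge3$ and $n=16m(m+1)$. Let $\ell>(4m)^n$ be prime, and put $K=\ell^{m+1}$ and $\eta=n\ell^{-1/4}$. There are a continuous function $\nu:\mathbb T^n\to[0,K]$ with mean 1 and a point $\beta\in\mathbb T^n$ with these properties.*

*(a) No $m$ points at which $\nu$ is positive, repetitions allowed, sum to $\beta$.*

*(b) Let $x_1,\dots,x_N$ be distinct integers, let $u_1,\dots,u_N\in[0,U]$ have average $\bar u$, and fix $\alpha\in\mathbb T^n$. For uniform $\theta\in\mathbb T^n$,*

$$\Pr\Big[\Big|\frac1N\sum_iu_i\,\nu(x_i\theta+\alpha)-\bar u\Big|>\eta(\bar u+1)\Big]\le(KU/\eta)^{4m}N^{-2m}.$$

Choose such a prime with $\eta\le\varepsilon/(6m^26^m)$. By Bertrand's postulate we can take $\ell=O(\varepsilon^{-4})$, with a constant depending on $m$.

Take independent uniform $\Theta_i\in\mathbb T^n$, one for each coordinate of the vectors $v_e$, and put $\theta_e=\sum_i(v_e)_i\Theta_i$. Independently, choose $\alpha_1,\dots,\alpha_m$ uniformly subject to $\sum_e\alpha_e=\beta$. Define

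$$\mu_e(x)=\nu(x\theta_e+\alpha_e),\qquad A_e=\{x\in\mathbb Z:\mu_e(x)>0\}.$$

Every $\tau\in L\cap\mathbb Z^m$ satisfies $\sum_e(\tau_e\theta_e+\alpha_e)=\beta$. By Lemma 3(a), $A$ is always admissible.

We use two forms of independence.

**I1.** For fixed $\tau$, any $m-1$ of the values $\mu_e(\tau_e)$ are independent, each with mean 1. This holds because any $m-1$ of the $\alpha_e$ are independent and uniform.

**I2.** For $S\in\mathcal S$, the variables $\theta_e$ and $\alpha_e$, $e\in S$, are all independent and uniform. This follows from P2 and P3.

### 3.2 Signed Weights

Put $\delta=3^{m+1}m\eta$, so that $m2^m\delta\le\varepsilon/2$. Define

$$\omega(\tau)=\sum_{S\in\mathcal S}\prod_{e\in S}\big(\mu_e(\tau_e)-1\big)+\delta\sum_{S\in\mathcal S}\prod_{e\in S}\mu_e(\tau_e).\tag{4}$$

Empty products equal 1. Note that $|\omega|\le2^{m+1}K^m$.

**Lemma 4.** *For every $\tau\in V$, we have $\mathbb E\big[\omega(\tau)(\varphi_A(\tau)-\varepsilon)\big]\le-\varepsilon/2$.*

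**Proof.** By I1, $\mathbb E\,\omega(\tau)=1+\delta|\mathcal S|\ge1$.

Fix $e$, and multiply the first sum in (4) by the indicator of $\mu_e(\tau_e)=0$. By P3 and I1, each term in which $S$ has an element other than $e$ has mean zero. The terms $S=\emptyset$ and $S=\{e\}$ add up to $\mu_e(\tau_e)$ times the indicator, which is zero.

The first sum therefore contributes nothing to $\mathbb E[\omega(\tau)\varphi_A(\tau)]$. Since $\varphi_A\le m$, the second contributes at most $m2^m\delta\le\varepsilon/2$. ∎

For $R\subseteq V$, write $\omega(R)=\sum_{\tau\in R}\omega(\tau)$ and $\omega(R)^-=\max(-\omega(R),0)$.

**Lemma 5.** *For every fixed $R\subseteq V$,*

$$\mathbb E\,\omega(R)^-\le\Delta:=2^{m+1}K^m\Big(m!+2^{m+1}m^{2m}(K^m/\eta)^{4m}\Big).$$

**Proof.** Call $Y\subseteq V$ a **sunflower** if $|Y|\ge2$ and each coordinate is either constant or one to one on $Y$. We first show that a large sunflower rarely has negative weight.

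Let $S_0$ be the set of constant coordinates of $Y$. The difference of two points of $Y$ vanishes on $S_0$, so $S_0\in\mathcal S$. Put

$$M_S=\frac1{|Y|}\sum_{\tau\in Y}\prod_{e\in S}\mu_e(\tau_e).$$

For each nonempty $S\in\mathcal S$ disjoint from $S_0$, select one $e\in S$. Condition on $\alpha_e$ and on $(\theta_j,\alpha_j)$ for $j\in S\setminus e$. By I2, $\theta_e$ remains uniform. The integers $\tau_e$, $\tau\in Y$, are distinct. Apply Lemma 3(b) with weights $\prod_{j\in S\setminus e}\mu_j(\tau_j)\le K^{m-1}$. By the union bound, except with probability at most

$$2^m(K^m/\eta)^{4m}|Y|^{-2m},\tag{5}$$

all these sets satisfy $|M_S-M_{S\setminus e}|\le\eta(M_{S\setminus e}+1)$.

Suppose they do. Since $M_\emptyset=1$ and $3m\eta\le1$, induction on $|S|$ gives $|M_S-1|\le3|S|\eta$ for these sets. For any $J\in\mathcal S$ we have $M_J=M_{J\cap S_0}M_{J\setminus S_0}$, and so

$$|M_J-M_{J\cap S_0}|\le3m\eta\,M_{J\cap S_0}.\tag{6}$$

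The average over $Y$ of the first sum in (4) is

$$\sum_{S\in\mathcal S}\ \sum_{J\subseteq S}(-1)^{|S\setminus J|}M_J.$$

Replacing each $M_J$ by $M_{J\cap S_0}$ amounts to setting $\mu_e=1$ for $e\notin S_0$. Only the sets $S\subseteq S_0$ then contribute. All of them belong to $\mathcal S$, so the result is

$$\sum_{S\subseteq S_0}\prod_{e\in S}(\mu_e-1)=\prod_{e\in S_0}\mu_e\ge0,$$

where $\mu_e$ denotes its constant value on $Y$.

There are at most $3^m$ pairs $J\subseteq S$. By (6), the replacement changes the average by at most $\delta\sum_{I\subseteq S_0}M_I$. The second term of (4) has at least this average over $Y$. Hence $\omega(Y)\ge0$, except with probability at most (5).

We now partition $R$. The sunflower lemma of Erdős and Rado (1960) states that any family of more than $m!(s-1)^m$ distinct $m$-element sets contains $s$ sets whose pairwise intersections all coincide. Apply it to the sets $\{(e,\tau_e):1\le e\le m\}$. It shows that any $N>m!$ points contain a sunflower of size at least $(N/m!)^{1/m}\ge N^{1/m}/m$.

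Remove such sunflowers from $R$ until at most $m!$ points remain. This partition does not depend on the random choices. If $N_Y$ points are present just before $Y$ is removed, then

$$\sum_Y|Y|\cdot|Y|^{-2m}\le m^{2m}\sum_Y\frac{|Y|}{N_Y^2}\le m^{2m}\sum_{j\ge1}\frac1{j^2}\le2m^{2m}.$$

By (5), the expected number of points that are left over or lie in a sunflower of negative weight is at most $m!+2^{m+1}m^{2m}(K^m/\eta)^{4m}$. Multiplying by the bound on $|\omega|$ proves the lemma. ∎

**Proof of Proposition 3.** Discard any zero functions and scale each $h_j$ to have maximum 1. Since $\varphi_A\le m$, every coefficient in a representation of $\varphi_A-\varepsilon$ is at most $m$.

Put $R_{js}=\{\tau:h_j(\tau)>s\}$. These sets do not depend on $A$, and $h_j$ is the integral of their indicators over $0\le s\le1$. For every outcome of the random choices,

$$\sum_{\tau\in V}\omega(\tau)(\varphi_A(\tau)-\varepsilon)\ \ge\ -m\sum_{j=1}^r\int_0^1\omega(R_{js})^-\,ds.$$

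Take expectations. Lemmas 4 and 5 give $\varepsilon|V|/2\le mr\Delta$. Since $\ell=O(\varepsilon^{-4})$, the quantity $\Delta$ is bounded by a polynomial in $1/\varepsilon$ that depends only on $m$. ∎

### 3.3 Proof of the Theorem

Take the program of Proposition 2 and the demands of Lemma 1. Let $V$ be the set of $H$-bounded runs. The number of moves depends only on $P$, so $|V|=\Omega(T^{P^*})$.

Consider a reformulation of size $r$ that has $v(LP)\ge1/\rho$ for all 0-1 changeover costs with $v(IP)\ge1$. It has $r\ge1$. Otherwise $Q$ would be an affine space, and the objective for $F\equiv1$, being bounded below, would be constant on it. Yet adding an unnecessary changeover to a schedule changes this cost.

For $j=1,\dots,r$, let $h_j(\tau)\ge0$ be the slack of inequality $j$ at the point of $Q$ that represents $s(\tau)$. Put $h_0=1$.

Let $A$ be admissible. Every run lies in $L$, so Lemma 1(b) gives $v(IP)\ge1$ for the costs $F^A$. The corresponding objective minus $1/\rho$ is therefore nonnegative on $Q$. By the affine form of Farkas' lemma, it agrees on $Q$ with a nonnegative constant plus a nonnegative combination of the slacks.

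By Lemma 1(a), $\varphi_A-1/\rho$ is then a nonnegative combination of $h_0,\dots,h_r$ on $V$. Proposition 3 gives

$$2r\ge r+1\ge c_m\,\rho^{-C_m}|V|=\Omega\big(T^{P^*}/\rho^{C_m}\big).\qquad∎$$

## 4. Separation Problem

Magnanti and Sastry obtain their reformulations by dualizing a separation problem, a method developed in general by Martin (1991). Suppose the coefficient vectors of a family of valid inequalities form a linear image of a nonempty polyhedron with $r$ inequalities. By linear programming duality, the points satisfying the entire family form a projection of a polyhedron with $r+1$ inequalities. Adding the family to the linear relaxation of CSP thus gives a reformulation of size $r+O(T)$.

**Corollary.** *Let $P=2$ or $P\ge4$, let $0<\gamma\le1$, and take the demands of the Theorem. For each relaxation below, there are 0-1 changeover costs with $v(IP)\ge1$ and $v(LP)=O(T^{-\gamma/C})$.*

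*(a) The linear relaxation of CSP, strengthened by any cost independent family with a description as above in which $r=O(T^{P-\gamma})$.*

*(b) For $P\ge4$, the linear relaxation strengthened by all valid inequalities of all subproblems obtained by deleting at least two products.*

**Proof.** The first relaxation is a reformulation of size $O(T^{P-\gamma})$. For the second, the flow model of Proposition 1 describes the convex hull of each subproblem with $O(T^{P-1})$ inequalities, and there are $O(1)$ subproblems. In both cases, apply the Theorem with $\rho$ a small constant times $T^{\gamma/C}$. ∎

These statements concern families chosen before the costs are known. They do not bound the number of cuts needed for one given objective. They also rely on period dependent changeover costs, so they are consistent with the zero gaps that Magnanti and Sastry observe with constant changeover costs.

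## 5. Further Research

The case of three products remains unresolved. On a fully loaded machine, the size needed for a constant ratio lies between $\Omega(T^2)$ and $O(T^3)$. Our construction does not close this range, because Stage 3 in Proposition 2 needs three products besides the helper.

When idle time is allowed, the lower bound still applies in the worst case, but the exact reformulation of Proposition 1 has size $O(T^{P+1})$. We do not know whether accepting a constant ratio saves the additional factor of $T$.

Finally, the proof is specific to linear programs. It would be useful to know whether semidefinite reformulations can achieve a bounded ratio with a smaller exponent.

## Appendix

We prove Lemma 3. Write $\mathbf e(x)=\exp(2\pi ix)$, and let $\|x\|$ be the distance from $x$ to the nearest integer. We use the bound of Weil (1948): if a polynomial $G$ has degree $D$ modulo a prime $\ell$, with $1\le D<\ell$, then

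$$\Big|\sum_{j=0}^{\ell-1}\mathbf e(G(j)/\ell)\Big|\le(D-1)\sqrt\ell.$$

Put $\kappa=\lceil\ell^{1-1/(16m)}\rceil/\ell$. Then $\kappa\ell$ is an integer and

$$\ell^{-1/(16m)}\le\kappa\le2\ell^{-1/(16m)}<1/2.$$

The function $\psi(x)=\kappa^{-1}\max(1-\|x\|/\kappa,0)$ on $\mathbb T$ has mean 1. Its Fourier coefficients are

$$\hat\psi(j)=\Big(\frac{\sin\pi\kappa j}{\pi\kappa j}\Big)^2,\qquad\hat\psi(0)=1.$$

They lie in $[0,1]$, sum to $1/\kappa$, and vanish at the nonzero multiples of $\ell$. Define

$$\nu(\xi)=\frac1\ell\sum_{j=0}^{\ell-1}\prod_{i=1}^n\psi\big(\xi_i-j^{\,i}/\ell\big).$$

This function has mean 1. Both its maximum and $\sum_\zeta|\hat\nu(\zeta)|$ are at most $\kappa^{-n}\le K$.

**Proof of (a).** The set where $\nu$ is positive lies in $\ell$ boxes of side $2\kappa$. Sums of $m$ of its points therefore lie in $\ell^m$ boxes of side $2m\kappa$. Their total measure is at most

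$$\ell^m(2m\kappa)^n\le(4m)^n/\ell<1.$$

Choose $\beta$ outside these boxes.

**Proof of (b).** Every nonzero $\zeta\in\mathbb Z^n$ satisfies

$$|\hat\nu(\zeta)|\le n\ell^{-1/2}\prod_i\hat\psi(\zeta_i).$$

This is Weil's bound unless $\ell$ divides every $\zeta_i$, in which case both sides vanish.

Let $\Lambda\subseteq\mathbb Q^n$ be a subspace of dimension less than $4m$. Some $\dim\Lambda$ coordinates determine its vectors. Sum over those coordinates and bound the other factors $\hat\psi$ by 1. This gives

$$\sum_{0\ne\zeta\in\Lambda\cap\mathbb Z^n}|\hat\nu(\zeta)|\le n\ell^{-1/2}\kappa^{-4m}\le\eta.\tag{7}$$

For $\zeta\ne0$, put

$$B(\zeta)=|\hat\nu(\zeta)|\cdot\Big|\frac1N\sum_iu_i\,\mathbf e(x_i\,\zeta\cdot\theta)\Big|.$$

Expanding $\nu$ in its Fourier series shows that the deviation in (b) is at most $\sum_{\zeta\ne0}B(\zeta)$. By (7), the terms in any subspace of dimension less than $4m$ contribute at most $\eta\bar u$.

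Suppose the deviation exceeds $\eta(\bar u+1)$. Then the terms outside each such subspace sum to more than $\eta$. Choosing vectors one at a time, each outside the span of its predecessors, we find that

$$Z:=\sum_{\substack{(\zeta^1,\dots,\zeta^{4m})\\ \text{linearly independent}}}\ \prod_{j=1}^{4m}B(\zeta^j)\ >\ \eta^{4m}.$$

For linearly independent $\zeta^1,\dots,\zeta^{4m}$, the values $\zeta^j\cdot\theta$ are independent and uniform. Since the $x_i$ are distinct, Parseval's identity and the Cauchy–Schwarz inequality give

$$\mathbb E\,B(\zeta)\le|\hat\nu(\zeta)|\,U/\sqrt N.$$

Hence $\mathbb E\,Z\le(KU/\sqrt N)^{4m}$, and Markov's inequality proves (b). ∎
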